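# Faulty k-Center and the Hyperclique Exponent

Claude

*Autonomous unpublished manuscript*

### Abstract

In Faulty k-Center each chosen center fails independently, and the goal is to minimize the expected covering radius. Fox, Huang, and Raichel gave a $(1+\varepsilon)$-approximation in $\mathbb R^d$ with running time $O(n\log k)+2^{O(k)}/\varepsilon^{d(k+1)}$. We ask how far the exponent can be lowered.

Let $\kappa(d)$ be the infimum of the values $\kappa$ for which $O(n+(1/\varepsilon)^{\kappa k})$ time is achievable for all large constants $k$, on inputs with $O(\log n)$-bit numbers. Let $\gamma_q$ be the analogous exponent for detecting $K$-cliques in $q$-uniform hypergraphs in $O(N^{\gamma K})$ time, and let $\gamma_\infty=\sup_q\gamma_q$. With no complexity assumption, we prove
$$\gamma_q\,(d-q)\le\kappa(d)\le\gamma_\infty\, d,$$
where the lower bound holds for $q\ge3$ and $d\ge\lfloor 3q/2\rfloor+2$. Hence $\kappa(d)/d$ converges to $\gamma_\infty$. Combined with recent hyperclique algorithms, our method also gives $\kappa(d)<d$ in every dimension.

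On the real line, we show that Faulty k-Center is NP-hard. Unless FPT = W[1], none of Faulty k-Center, k-Median, and k-Means can be $(1+\varepsilon)$-approximated there in $\varphi(k)(n/\varepsilon)^{O(1)}$ time for a computable $\varphi$.

**Keywords and phrases** clustering, faulty centers, approximation schemes, lower bounds, hypercliques

## 1 Introduction

A facility that has been built may still be unavailable when it is needed. Fox, Huang, and Raichel [13] model this by giving each potential center a probability of being open. Clients use their nearest open center, and one minimizes the expected clustering cost. Their Euclidean approximation schemes cut space into small cells and try every way of distributing $k$ centers among them. For k-center this costs a factor of about $(1/\varepsilon)^d$ per center.

There is reason to suspect that this is wasteful. Without faults, separators reduce the exponent to $O(k^{1-1/d})$ in fixed dimension [3], and on the line a simple dynamic program solves the problem exactly.

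We show that faults change the picture. The expected radius averages over many realizations, and different realizations can test different constraints on the positions of the centers. In this way each center can carry almost $d$ coordinates' worth of an arbitrary constraint satisfaction problem. Conversely, algorithms for constraint satisfaction speed up the search over cells.

### Related Work

Facility location with random failures has been studied in operations research [5, 15]. The running times we compare against are those of [13]. The only lower bounds given there are inherited from clustering without faults, and we know of no later ones for these schemes.

For ordinary k-center in fixed dimension $d\ge2$, Chitnis and Saurabh [10] and Blank *et al.* [6] gave reductions matching the exponent $k^{1-1/d}$, for discrete and continuous centers respectively. Chan, He, and Yu [7] reduced hyperclique detection to exact discrete k-center, but in dimension $7k$. For k-median and k-means, Cohen-Addad *et al.* [11] gave reductions matching the exact running time $n^{O(k)}$ in dimension four. None of these gives an exponent linear in $k$ for k-center in fixed dimension, and none applies to the line.

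Those bounds were stated under the Exponential Time Hypothesis or the Hyperclique Hypothesis of [14]. Recent preprints refute the latter [4, 8, 12], and refutations of the former have also been reported (see the introduction of [12]). We assume neither. Our main result compares the exponents of the two problems directly, so it remains valid as hyperclique algorithms improve.

### 1.1 Preliminaries

The input is a set $P\subset\mathbb R^d$ of $n>k$ points, each with a probability in $[0,1]$. Once a set $C\subseteq P$ of $k$ centers is chosen, each center is *open* independently with its probability, and *closed* otherwise. The set $R$ of open centers is the *realization*. Its k-center cost is
$$f_P(R)=\max_{p\in P}\min_{c\in R}\|p-c\|.$$
For k-median and k-means, the maximum is replaced by the sum of the distances and of their squares, respectively.

The empty realization is charged a specified penalty. We assume it is at least the cost of every single-center realization, so that closing a center never helps. This monotonicity is also used in [13, Lemma 6].

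▶ **Problem 1** (Faulty k-Center, k-Median, k-Means [13]). *Find $C\subseteq P$ with $|C|=k$ minimizing the expected cost $F(C)$ of its realization. The minimum is denoted $\mathrm{OPT}$.*

We work in the word RAM and allow bounded-error randomization. Throughout, $0<\varepsilon<1$.

▶ **Definition 2.** *$\kappa(d)$ is the infimum of all $\kappa$ such that, for every sufficiently large constant $k$, Faulty k-Center in $\mathbb R^d$ with $O(\log n)$-bit rational input can be $(1+\varepsilon)$-approximated in $O(n+(1/\varepsilon)^{\kappa k})$ time.*

Theorem 12 of [13] gives $\kappa(d)\le d$.

▶ **Definition 3.** *A $q$-CSP has $K$ variables with domain $\{0,\dots,N-1\}$, and constraints on at most $q$ variables each, given as tables. $\gamma_q$ is the infimum of all $\gamma$ such that satisfiability can be decided in $O(N^{\gamma K})$ time for every sufficiently large constant $K$. We write $\gamma_\infty=\sup_q\gamma_q\le1$.*

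This is the problem of detecting a $K$-clique in a $K$-partite $q$-uniform hypergraph with parts of size $N$. A satisfying assignment can be found with $O(\log N)$ decision calls by halving the domains.

▶ **Observation 4.** *If for one value $K>q$ the $q$-CSP is solvable in $O(N^{\gamma K})$ time, then $\gamma_q\le\max(\gamma,q/K)$.*

**Proof.** Given $K'$ variables, merge them into $K$ variables with domain size $N^{\lceil K'/K\rceil}$. Build the new tables and run the algorithm. The claim follows as $K'\to\infty$. ◀

### 1.2 Our Contribution

Section 2 proves $\kappa(d)\ge\gamma_q(d-q)$ for $q\ge3$ and $d\ge\lfloor3q/2\rfloor+2$. In particular, $\kappa(d)\ge\gamma_3(d-3)$ for $d\ge6$. Section 3 proves $\kappa(d)\le\gamma_\infty d$ for every $d$. Thus
$$\lim_{d\to\infty}\kappa(d)/d=\gamma_\infty .$$

So $\kappa(d)\le0.99d$ holds in all dimensions if and only if $\gamma_q\le0.99$ for all $q$. By a standard reduction [14], this would solve Max-$q$-SAT on $\nu$ variables in $O(1.99^\nu)$ time for every fixed $q$. A saving that may shrink with $d$ is available: from [12] we deduce $\kappa(d)<d$ for every $d$.

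Section 4 treats the line, where the problems without faults are solvable in polynomial time. For all three objectives, the exponent of $1/\varepsilon$ cannot be made independent of $k$ unless FPT = W[1]. Exact Faulty k-Center is NP-hard there.

We do not determine the value of $\gamma_\infty$, and our matching bounds concern k-center only. All our hard instances contain points of probability zero, as the model permits.

## 2 Lower Bound for k-Center

This section reduces $q$-CSP to Faulty k-Center. Fix $q\ge3$ and $d\ge\lfloor3q/2\rfloor+2$, and put $D=d-q$. Then $D\ge3$ and $D-1>\lfloor q/2\rfloor$. Fix integers $t,\ell\ge q$, and consider a $q$-CSP with $K=Dt\ell$ variables. Unless stated otherwise, constants may depend on $d,t,\ell$, but not on $N$ or on the constraints.

The intended solution has an always-open *hub* at the origin, $\ell$ centers storing $Dt$ variables each, and $o(\ell)$ *switches*. The distant clients lie near a large sphere around the hub, and most are arranged in *tables*. The set of closed centers determines which table contains the farthest client. That table then checks some of the constraints.

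### 2.1 The Construction

**Encoding.** Call the elements of $S=[D]\times[t]$ *slots*, and index the variables by $[\ell]\times S$. By Bertrand's postulate, there are distinct primes $m_s\in[N,2^{Dt}N]$ for $s\in S$. Let $M=(2^{Dt}N)^t$ and $X=\{0,\dots,M-1\}^D$.

A vector $x\in X$ gives slot $s=(a,b)$ the value $(x[a]\bmod m_s)\bmod N$. Thus vectors $x_1,\dots,x_\ell\in X$ encode an assignment. By the Chinese remainder theorem, every assignment has an encoding. (Chinese remaindering is a known tool for packing data into few coordinates; see [9].)

A *test* is a pair $(I,J)$ with $I\subseteq[\ell]$, $J\subseteq S$, and $|I|=|J|=q$. Every constraint has all its variables in $I\times J$ for some test.

Say that $z\in\mathbb Z^D$ *reads* $J$ if $z\equiv e_a\pmod{m_s}$ for every $s=(a,b)\in J$, where $e_a$ is the $a$th unit vector. The single number $z\cdot x$ then determines the values of all slots in $J$. The vectors that read $J$ form a coset of $m_J\mathbb Z^D$, where $m_J=\prod_{s\in J}m_s=\Theta(N^q)$.

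**Groups.** For $y\ne0$ let $c(y)=2y/\|y\|^2$. This standard inversion satisfies
$$\|p\|^2-\|p-c(y)\|^2=\frac{4(p\cdot y-1)}{\|y\|^2}.\tag{1}$$
So $c(y)$ is closer to $p$ than the hub is exactly when $p\cdot y>1$.

Write $\mathbb R^d=\mathbb R^D\times\mathbb R^q$. There are $\ell$ variable groups and $\ell'$ switch groups, and we set $k=\ell+\ell'+1$. Each group $g$ has a base vector $\bar y_g$ and a base position $c(\bar y_g)$:

- Variable group $i\in[\ell]$ has base vector $(0,b_i)$, where $b_i=(i,i^2,\dots,i^q)$.
- Switch group $j\in[\ell']$ has base vector $(\beta_j,0)$, where $\beta_j=(1,j,\dots,j^{D-1})$.

For a test with $I=\{i_1<\dots<i_q\}$, define its *signature* to be $(J,i_2,i_4,\dots,i_{2\lfloor q/2\rfloor})$. Give each signature its own $(D-1)$-element subset of $\{\frac32,\frac52,\dots,\ell'-\frac12\}$. There are at most $\binom{Dt}{q}\ell^{\lfloor q/2\rfloor}$ signatures, and $D-1>\lfloor q/2\rfloor$. So for fixed $d$ and $t$ we can take
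$$\ell'=o(\ell).\tag{2}$$

For each test, take the monic polynomial whose roots are the subset given to its signature. Let $u_{I,J}\in\mathbb R^D$ be its coefficient vector, scaled to unit length. The numbers $u_{I,J}\cdot\beta_j$ are nonzero, and they change sign exactly at those roots.

**Base positions of the distant clients.** Let $r>2$ be a large constant. The following base positions all have norm $r$.

- Each test has two *tables* $\sigma=(I,J,\pm)$. Let $v_I\in\mathbb R^q$ solve the Vandermonde system $b_i\cdot v_I=1$, $i\in I$. The base position of $\sigma$ is
$$\bar p_\sigma=\Big(\pm\sqrt{r^2-\|v_I\|^2}\;u_{I,J},\ v_I\Big).$$
- Each group $g$ has a *guard* with base position $r\,n_g$. Here $n_g$ is a unit vector with $n_g\cdot\bar y_g>0$ and $n_g\cdot\bar y_{g'}\le0$ for all $g'\ne g$. For switch $j_0$, obtain it by putting the coefficients of $\frac12-(j-j_0)^2$ in the first $D$ coordinates. For variable group $i_0$, put the coefficients of $i(\frac12-(i-i_0)^2)$ in the last $q$ coordinates.
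- The *floor* has base position $-re_1$.

A group $g$ *blocks* an object with base position $\bar p$ if $\bar p\cdot\bar y_g>1$. Choose $r$ so large that:

- every group blocks its own guard;
- $r^2-\|v_I\|^2\ge4$ for all $I$;
- $|\bar p_\sigma\cdot\bar y_g|>1$ for all tables $\sigma$ and switches $g$.

No group blocks the floor or another group's guard. Let $B_\sigma$ be the set of groups blocking table $\sigma$.

▶ **Lemma 5.** *The sets $B_\sigma$ are nonempty and pairwise distinct. For $\sigma=(I,J,\pm)$, we have $\bar p_\sigma\cdot\bar y_g=1$ exactly when $g$ is a variable group in $I$.*

**Proof.** The switches in $B_\sigma$ are those with $\pm u_{I,J}\cdot\beta_j>0$. This set is nonempty, and it determines both the signature and the sign of $\sigma$. For a variable group $i$,
$$b_i\cdot v_I-1=-\prod_{i'\in I}(1-i/i'),$$
since both sides are polynomials in $i$ of degree at most $q$ that agree on $I\cup\{0\}$. This proves the second claim.

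It also shows that $i\in B_\sigma$ exactly when $i\notin I$ and an odd number of elements of $I$ lie below $i$. Put $i_{q+1}=\ell+1$. For odd $a$, the element $i_a$ is then the largest index below $i_{a+1}$ that is not in $B_\sigma$. Together with the signature, this recovers $I$. ◀

**Probabilities.** Number the tables $\sigma=1,\dots,L$ in nondecreasing order of $|B_\sigma|$, and let $\delta=1/(2k(L+2))$. The hub has probability $1$, all points of the groups have probability $1-\delta$, and all other points have probability $0$.

A solution is *canonical* if it consists of the hub and one point from each group. In a realization of a canonical solution, a table is *alive* if all groups blocking it are closed. It *leads* if it is the alive table with the largest number. For $\sigma=(I,J,\pm)$ and $i\in I$, define
$$\pi_\sigma=\Pr[\sigma\text{ leads and all of }I\text{ is open}],\qquad \pi_{\sigma,i}=\Pr[\sigma\text{ leads and }i\text{ is open}].$$
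These are the same for all canonical solutions.

Suppose exactly the groups in $B_\sigma$ are closed. Then all of $I$ is open. By Lemma 5, every other alive table $\sigma'$ has $B_{\sigma'}\subsetneq B_\sigma$, so $\sigma$ leads. Hence
$$\pi_{\sigma,i}\ge\pi_\sigma\ge\delta^k.\tag{3}$$

**The points.** Consider the distance between the base position of a group and that of a table, a guard, or the floor. By (1) and Lemma 5, it equals $r$ only for a table $(I,J,\pm)$ and a group in $I$. Let $\Delta\in(0,1)$ be a constant such that all other such distances differ from $r$ by at least $3\Delta$.

Let $\eta,\theta>0$ be small constants and let $\lambda>0$; all three are fixed below. The hub, the floor, and the single point of each switch group are placed at their base positions. The guard of $g$ is $(r+\eta)n_g$. Variable group $i$ consists of the points $c(y_i(x))$, where
$$y_i(x)=(-\theta x/M,\ b_i),\qquad x\in X.$$
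All group points have norm at most $2$.

For each test, choose a vector $z$ that reads $J$ and is nearest to $(m_J/\theta)u_{I,J}$. Then $\|z\|=\Theta(N^q)$, and $z/\|z\|\to u_{I,J}$ as $\theta\to0$, uniformly in $N$. For $\sigma=(I,J,\pm)$ put $z_\sigma=\pm z$ and $W_\sigma=\lceil\|z\|M\sqrt D\rceil$. Thus $|z_\sigma\cdot x|<W_\sigma=\Theta(N^{t+q})$ for all $x\in X$.

Table $\sigma$ has one point for each $w\in\{-W_\sigma,\dots,W_\sigma\}^I$. Decode $w$ by giving variable $(i,s)\in I\times J$ the value $((\pm w_i)\bmod m_s)\bmod N$, using the sign of $\sigma$. Set $\chi_\sigma(w)=1$ if all $w_i<W_\sigma$ and the decoded values violate a constraint inside $I\times J$. Otherwise set $\chi_\sigma(w)=0$.

Let $s(w)\in\mathbb R^q$ solve $b_i\cdot s(w)=\theta w_i/(M\|z_\sigma\|)$ for $i\in I$. The table point is
$$p_\sigma(w)=(0,v_I)+\tau\,\big(z_\sigma/\|z_\sigma\|,\ s(w)\big),$$
where $\tau=\tau(\sigma,w)>0$ is chosen so that its norm is
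$$\rho_\sigma(w)=r+(\sigma+1)\eta+\lambda\Big(\sum_{i\in I}\frac{w_i}{\pi_{\sigma,i}}+\chi_\sigma(w)\Big).\tag{4}$$
We will ensure that the last term has absolute value at most $\eta/3$. Then $\tau$ exists and is unique, because the ray starts inside the sphere of radius $r$. For $i\in I$ we have the exact identity
$$p_\sigma(w)\cdot y_i(x)-1=\frac{\tau\theta}{M\|z_\sigma\|}\,(w_i-z_\sigma\cdot x).\tag{5}$$

**Choosing the parameters.** We have $\|s(w)\|=O(\theta)$. So as $\eta,\theta\to0$, every point tends to its base position, uniformly in $N$, $x$, $w$, and admissible $\lambda$. Fix $\eta\le\Delta$ and $\theta$ so that every point is within $\Delta$ of its base position and $\tau\ge1$ always holds.

Let $p$ be a table point, a guard, or the floor, and let $c$ be a point of group $g$. There are three cases.

**(a)** If $g$ blocks $p$, then $\|p-c\|<r$.

**(b)** If $p=p_\sigma(w)$ and $c=c(y_i(x))$ with $i\in I$, put $e=w_i-z_\sigma\cdot x$. By (1) and (5), there is a constant $\alpha>0$, independent of $\lambda$, such that
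$$\|p-c\|\ge\|p\|\ \text{ if } e\le0,\qquad \|p-c\|\le\|p\|-\alpha eN^{-(t+q)}\ \text{ if } e\ge1.$$

**(c)** Otherwise, $\|p-c\|\ge r+\Delta\ge\|p\|$.

Finally, choose $\lambda=\Theta(N^{-(t+q)})$ small enough that for all $\sigma$,
$$\lambda(qW_\sigma\delta^{-k}+1)\le\eta/3\qquad\text{and}\qquad\lambda(q\delta^{-k}+1)\le\alpha N^{-(t+q)}.\tag{6}$$

### 2.2 The Expected Radius

▶ **Lemma 6.** *Canonical solutions cost at most $r+\eta/2$. All other solutions cost at least $r+\eta$.*

**Proof.** If all centers of a canonical solution are open, then all tables and guards are blocked, and the radius is $r$. Some center is closed with probability at most $k\delta$. In that case the hub still covers everything within $r+(L+2)\eta$. This gives the first claim.

Any other solution misses the hub or an entire group. In the first case consider the floor, and in the second the guard of that group. By (c), this point is at distance at least $r+\eta$ from every chosen center of positive probability. The empty realization costs at least the diameter of $P$, which is also at least $r+\eta$. ◀

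The next lemma is the core of the reduction. It shows that the radius of a realization is exactly one entry of the leading table.

▶ **Lemma 7.** *Consider a realization of the canonical solution given by $x_1,\dots,x_\ell$. If no table is alive, its radius does not depend on the $x_i$. If $\sigma=(I,J,\pm)$ leads, its radius is $\rho_\sigma(w^*)$, where $w^*_i=z_\sigma\cdot x_i$ for open $i\in I$, and $w^*_i=W_\sigma$ for closed $i\in I$.*

**Proof.** If no table is alive, the radius is $r$ when all groups are open, and $r+\eta$ otherwise.

Suppose $\sigma$ leads. By (b) and (c), the hub is a nearest open center to $p_\sigma(w^*)$. So the radius is at least $\rho_\sigma(w^*)\ge r+(\sigma+\frac23)\eta$.

Tables that are not alive are covered within distance $r$, by (a). Every other point outside table $\sigma$ has norm at most $r+(\sigma+\frac13)\eta$. It remains to consider $p_\sigma(w)$ for $w\ne w^*$. Let $e=\max_{i\in I}(w_i-w_i^*)$.

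If $e\le0$, the sum in (4) is smaller at $w$ than at $w^*$ by at least $1$, while $\chi_\sigma$ is larger by at most $1$. So the hub covers $p_\sigma(w)$ within $\rho_\sigma(w^*)$.

If $e\ge1$, the maximum is attained at an open group $i$, since $w_i\le W_\sigma$. By (b), (3), and (6), the center of that group is within distance
$$\rho_\sigma(w)-\alpha eN^{-(t+q)}\le\rho_\sigma(w^*)+\lambda(qe\delta^{-k}+1)-\alpha eN^{-(t+q)}\le\rho_\sigma(w^*).\qquad◀$$

▶ **Lemma 8.** *There is a number $A$ such that the canonical solution given by $x_1,\dots,x_\ell$ has expected radius*
$$A+\lambda\sum_{\sigma=(I,J,\pm)}\pi_\sigma\,\chi_\sigma\big((z_\sigma\cdot x_i)_{i\in I}\big).$$

**Proof.** Take expectations in Lemma 7, and collect in $A$ all terms that do not depend on the $x_i$.

The term $\lambda z_\sigma\cdot x_i/\pi_{\sigma,i}$ occurs with probability $\pi_{\sigma,i}$, so it contributes $\lambda z_\sigma\cdot x_i$. The two tables of a test have opposite vectors $z_\sigma$, so these contributions cancel. The term $\chi_\sigma(w^*)$ vanishes unless all of $I$ is open, so it contributes with weight $\lambda\pi_\sigma$. ◀

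▶ **Theorem 9.** *Let $q\ge3$ and $d\ge\lfloor3q/2\rfloor+2$. Suppose there are constants $\kappa,b$ such that, for every sufficiently large constant $k$, Faulty k-Center in $\mathbb R^d$ with $O(\log n)$-bit input can be $(1+\varepsilon)$-approximated in $O(n^b(1/\varepsilon)^{\kappa k})$ time. Then $\gamma_q\le\kappa/(d-q)$. In particular, $\kappa(d)\ge\gamma_q(d-q)$.*

**Proof.** Suppose the CSP is satisfiable. By Lemmas 6 and 8, $\mathrm{OPT}=A\le r+\eta/2$. Since $\lambda\le\eta/3$, every solution other than a canonical encoding of a satisfying assignment costs at least $A+\lambda\delta^k$.

Moving every point by at most $\zeta$ changes the radius of every nonempty realization, and the diameter, by at most $2\zeta$. Take $\zeta=\lambda\delta^k/10$, and round the points to distinct points with $O(\log N)$-bit coordinates. A gap of at least $\lambda\delta^k/2$ remains.

So for a suitable $\varepsilon=\Theta(N^{-(t+q)})$, every $(1+\varepsilon)$-approximate solution encodes a satisfying assignment, if one exists. We decide the CSP by decoding and checking the output.

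The number of points satisfies $N\le n=O(N^{Dt}+N^{q(t+q)})$. The total time is therefore $O(N^{\kappa(t+q)k+b'})$, where $b'$ does not depend on $\ell$. Recall that $K=Dt\ell$, and that $k=(1+o(1))\ell$ by (2). Applying Observation 4 and letting $\ell\to\infty$ gives
$$\gamma_q\le\frac{\kappa(t+q)}{Dt}.$$
Now let $t\to\infty$. ◀

## 3 A Matching Upper Bound

We now reduce Faulty k-Center to a CSP with exactly $k$ variables, whose arity does not depend on $k$. The difficulty is that both the radius and the probability of a realization depend on many centers. In this section constants may depend on $d$, $k$, and an integer $T$ introduced below.

We use the following consequence of Theorem 10 and the proof of Theorem 12 in [13]. The set $Q$ consists of the $k$ most reliable points of each grid cell.

▶ **Lemma 10** ([13]). *In $O(n+\varepsilon^{-d})$ time one can compute $\Lambda\in[\mathrm{OPT},6\,\mathrm{OPT}]$ and a set $Q\subseteq P$ of size $O(\varepsilon^{-d})$ such that:*

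1. *some $k$-subset of $Q$ has expected radius at most $(1+\varepsilon)\mathrm{OPT}$;*
2. *$f_Q(R)\le f_P(R)\le f_Q(R)+\varepsilon\,\mathrm{OPT}$ for every nonempty $R\subseteq Q$.*

Put $f_Q(\emptyset)=f_P(\emptyset)$, and let $F_Q(C)$ be the expectation of $f_Q$. For a tuple $(c_1,\dots,c_k)$ of distinct centers, we identify realizations with subsets of $[k]$. We first show that after a constant amount of guessing, each radius depends on few centers.

▶ **Lemma 11.** *Let $a=d^2+d+1$. There are $O(1)$ functions, each depending on at most $a$ centers, and $O(1)$ predicates, each depending on at most $2a$ centers, with the following property. For each $R\subseteq[k]$, the truth values of the predicates identify one of the functions, $g_R$, such that $f_Q(R)=g_R(c_1,\dots,c_k)$. Each function and predicate can be evaluated in $O(|Q|)$ time.*

**Proof.** For $R=\emptyset$ use a constant function. Let $H$ be a box containing $Q$. A *label* for $i\in[k]$ names $d$ hyperplanes, each either a facet hyperplane of $H$ or the bisector of $c_i$ and some $c_j$. If they meet in a single point, that point is the *vertex* of the label.

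For each $i$ and each set of at most $d+1$ labels for $i$, define a function $g$. Its value is the largest distance from $c_i$ to a point of $Q$ in the convex hull of their vertices. It is zero if a vertex is undefined or there is no such point. It depends on at most $1+d(d+1)=a$ centers.

The predicates record:

- whether each label has a vertex in $H$;
- for each label for $i$ and each $j$, whether the vertex exists and is at least as close to $c_i$ as to $c_j$;
- whether $g\le g'$, for each pair of functions.

For $i\in R$, the Voronoi cell of $c_i$ in $R$, clipped to $H$, is a polytope. Each of its vertices is the vertex of a label, and the predicates tell us which labels have their vertex in this polytope. By Carathéodory's theorem, the polytope is the union of the convex hulls of at most $d+1$ of these points.

Hence $f_Q(R)$ is the maximum of a known collection of the functions. The last kind of predicate identifies a largest one. ◀

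The next lemma removes weights. It is the squaring trick of Abboud, Lewi, and Williams [2], applied to hypergraphs in [1]. We include the short proof.

▶ **Lemma 12.** *Consider a $2a$-CSP together with $O(1)$ integer functions $w_j$, each depending on at most $a$ variables and bounded in absolute value by $N^{O(1)}$. Finding a satisfying assignment with a prescribed value of $\sum_jw_j$ reduces to $N^{o(1)}$ instances of $2a$-CSP on the same variables.*

**Proof.** Shift the functions to be nonnegative. Write each in base $2^{\lceil\sqrt{\log N}\rceil}$, as a vector $\vec w_j$ of $O(\sqrt{\log N})$ digits. The prescribed sum and the carries of the addition determine $\sum_j\vec w_j$. Guess the carries, and call the resulting vector $\vec t$.

Whether $\|\sum_j\vec w_j-\vec t\,\|^2=0$ depends only on the $O(1)$ inner products $\vec w_j\cdot\vec w_{j'}$ and $\vec w_j\cdot\vec t$. Guess values for them that make this expression vanish. Imposing each value is a constraint on at most $2a$ variables. There are $2^{O(\sqrt{\log N})}$ guesses in total. ◀

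▶ **Theorem 13.** *For all integers $d\ge1$ and $T\ge2$, with $q=2(d^2+d+T)$,*
$$\kappa(d)\le\frac1T+\gamma_q\Big(d-\frac1T\Big).$$

**Proof.** We may rescale $\varepsilon$ by a constant and assume $4^k\varepsilon\le1/2$. By Lemma 10, it suffices to minimize $F_Q$ over the $k$-subsets of $Q$ within additive error $O(\varepsilon\Lambda)$. The minimum is at most $2\Lambda$.

Let $\theta=\varepsilon^{1/T}$ and $N=\lceil\varepsilon^{-(d-1/T)}\rceil$. Partition $Q$ into classes so that, within a class, both the probability $v$ and its complement $1-v$ vary by a factor of at most $1+\theta$. The values $0$ and $1$ get their own classes. Since probabilities have $O(\log n)$ bits, $O(\theta^{-1}\log n)$ classes suffice.

Split the classes into *blocks* of at most $N$ points. There are still $O(\theta^{-1}\log n)$ blocks. Guess the block of each center and the truth values in Lemma 11. The centers are now $k$ variables with domains of size at most $N$. Impose the guessed truth values, and the distinctness of the centers, as constraints.

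Pick a reference point in each block, and let $\bar\pi_R$ be the probability of $R$ computed from the reference points. Then
$$\Pr[R]=\bar\pi_R\prod_{i=1}^k\big(1+\zeta_{R,i}(c_i)\big),\qquad|\zeta_{R,i}|\le\theta,\qquad\bar\pi_R\le2^k\Pr[R],$$
where $\zeta_{R,i}=0$ if the corresponding reference factor is zero.

Expand the product and drop the monomials of degree at least $T$. This changes $\Pr[R]$ by at most $4^k\varepsilon\Pr[R]$. So on all tuples satisfying the constraints,
$$\sum_{R\subseteq[k]}\ \sum_{J\subseteq[k],\,|J|<T}\bar\pi_R\,g_R\prod_{i\in J}\zeta_{R,i}(c_i)=(1\pm4^k\varepsilon)\,F_Q.\tag{7}$$

Each summand depends on at most $d^2+d+T=q/2$ centers, and has absolute value at most $2^kF_Q$. Add constraints forbidding absolute values above $2^{k+1}\Lambda$. These do not exclude the minimizer. Round each summand to a multiple of $\varepsilon\Lambda$, obtaining integer weights of size $O(1/\varepsilon)=O(N^2)$.

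Apply Lemma 12 to each of the $O(1/\varepsilon)$ possible totals. Return a tuple with the smallest total over all guesses. By (7), it has additive error $O(\varepsilon\Lambda)$.

For any $\gamma>\gamma_q$ and all large $k$, the running time is
$$O(n)+O(\theta^{-1}\log n)^k\cdot N^{\gamma k}\cdot\varepsilon^{-b},$$
where $b$ depends only on $d$ and $T$. If the second term without its factor $\log^kn$ is at most $\sqrt n$, the total is $O(n)$. Otherwise $\log^kn=(1/\varepsilon)^{o(1)}$. The theorem follows by letting $k\to\infty$ and $\gamma\to\gamma_q$. ◀

▶ **Corollary 14.** *We have $\kappa(d)\le\gamma_\infty d$ for every $d$, and $\lim_{d\to\infty}\kappa(d)/d=\gamma_\infty$.*

**Proof.** For the first claim, let $T\to\infty$ in Theorem 13. Theorem 9 gives $\liminf_d\kappa(d)/d\ge\gamma_q$ for every $q\ge3$, and $\gamma_q$ is nondecreasing in $q$. ◀

Fischer [12] (see also [4]) shows that for all constants $K>q\ge3$, a $K$-clique in an $N$-vertex $q$-uniform hypergraph can be detected in $O(N^{K-\xi})$ time for some $\xi>0$. Only the next corollary relies on this result.

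▶ **Corollary 15.** *$\kappa(d)<d$ for every $d\ge1$.*

**Proof.** By [12] and Observation 4, $\gamma_q<1$ for every $q$. Take $T=2$ in Theorem 13. ◀

## 4 Lower Bounds on the Line

On the line, failures let any two centers become neighbors. Clients near their midpoint can then test the sum of their positions. We cancel the unwanted terms by letting the probability of a center vary slightly with its position.

Start from a 2-CSP with $\ell\ge2$ variables; this includes the $\ell$-Clique problem. Constants in this section are computable functions of $\ell$.

Encode value $a$ of variable $i$ as the integer $(1+2Ni)a$. Let $X_i$ be the set of these codes, and let $U=(1+2N\ell)N$, which bounds them all. For $i\ne j$, a sum of codes equals $(a+a')+2N(ia+ja')$ with $a+a'<2N$, so it determines both values. Let $\chi_{ij}(w)=1$ if $w$ encodes an allowed pair for variables $i,j$, and $\chi_{ij}(w)=0$ for every other integer $w$.

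Constraints on sums, tested by slightly perturbed rows of clients, also appear in the planar construction of [6].

### 4.1 k-Center

▶ **Lemma 16.** *One can construct an instance of Faulty k-Center on the line with $k=2\ell+1$ and $n,1/\varepsilon=O(N^4)$, such that if the CSP is satisfiable, every $(1+\varepsilon)$-approximate solution encodes a satisfying assignment. The construction takes time polynomial in both $N$ and $\ell$.*

**Proof.** Take *sites* $a_i=i+2^{i-k-5}$ for $0\le i\le2\ell$. The sums $a_i+a_j$ with $i\le j$ are distinct, and hence so are the positive differences. Assign the variables to the odd sites, and reindex $X_i$ and $\chi_{ij}$ by sites. For even $i$ let $X_i=\{0\}$, and let $\chi_{ij}\equiv0$ if $i$ or $j$ is even.

Let $\delta=1/(100k^2)$ and $h=\alpha/U^2$, for a small constant $\alpha$. Site $i$ has a point at $a_i+hx$ for each $x\in X_i$. Its probability is $1$ at the two end sites, and $v_i=1-\delta+h\mu_ix$ elsewhere, with constants $\mu_i$ chosen below. For all $i<j$ and $w\in\{0,\dots,2U\}$, add a point of probability zero at
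$$(a_i+a_j+hw)/2+h\chi_{ij}(w)/4.$$

A solution with one center per site costs at most $0.52+2k^2\delta<0.6$. Any other solution misses a site and costs at least $0.9$. So consider centers $c_i=a_i+hx_i$.

If $i<j$ are consecutive open sites, the point of $P$ nearest to $(c_i+c_j)/2$ is at distance $h\chi_{ij}(x_i+x_j)/4$ from it. For small $\alpha$, the radius is attained in the gap with the largest $a_j-a_i$. Let $\pi_{ij}(v)$ be the probability that this gap is $(i,j)$. Then
$$F=\sum_{i<j}\pi_{ij}(v)\Big(\frac{a_j-a_i}2+\frac{h(x_j-x_i)}2-\frac h4\chi_{ij}(x_i+x_j)\Big).$$

Let $G(v)=\sum_{i<j}\pi_{ij}(v)(a_j-a_i)/2$. From now on, evaluate $\pi_{ij}$ and the derivatives of $G$ with all interior probabilities equal to $1-\delta$.

Opening a site never enlarges the largest gap. It shrinks that gap by at least $1$ when all other interior sites are closed. So $\partial G/\partial v_i\le-\delta^k/2$, and we can define $\mu_i$ by
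$$\mu_i\frac{\partial G}{\partial v_i}+\frac12\Big(\sum_{j<i}\pi_{ji}-\sum_{j>i}\pi_{ij}\Big)=0.$$
This cancels the terms linear in the $x_i$, leaving
$$F=A-\frac h4\sum_{i<j}\pi_{ij}\,\chi_{ij}(x_i+x_j)+O(h^2U^2),$$
where $A$ does not depend on the $x_i$.

For odd $i<j$, closing exactly the sites between them makes $(i,j)$ the largest gap. So $\pi_{ij}\ge\delta^k$. The error term is $O(\alpha h)$. For small $\alpha$, satisfying assignments are therefore cheaper than all others by at least $h\delta^k/8$, and we can take $\varepsilon=\Theta(h)$.

Finally, each $\pi_{ij}(v)$ is computable in polynomial time by dynamic programming over the last open site. Its derivatives follow by multilinearity. We have $|\mu_i|\le\delta^{-k}$, and $F$ is a sum of at most $2^k$ products of at most $k+1$ factors. So $\alpha=2^{-\mathrm{poly}(\ell)}$ suffices, and all numbers have polynomially many bits. ◀

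### 4.2 k-Median and k-Means

For these objectives, clients near a midpoint contribute a concave function of $x_i+x_j$. We offset the concavity using the risk that all centers near the clients fail together.

▶ **Lemma 17.** *For Faulty k-Median and for Faulty k-Means, one can construct an instance on the line with $k=\ell+1$, such that if the CSP is satisfiable, every $(1+\varepsilon)$-approximate solution encodes a satisfying assignment. The construction time, $n$, and $1/\varepsilon$ are $O(N^b)$ for an absolute constant $b$.*

**Proof.** Let $z=1$ for k-median and $z=2$ for k-means. We first use weighted clients, called *masses*, and give the potential centers weight zero.

**Sites and hub.** Let $a_i=2^{i+2}$ for $i\in[\ell]$. The midpoints of pairs of sites are distinct multiples of $4$, and none is a site. Put a unit mass at each $a_i-1$.

Let $1/\delta$ be a large perfect square, and let $\Lambda=\delta^{-(\ell-1)/z}$. At $-\Lambda$ put a unit mass and a *hub* of probability $1$.

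Suppose we choose the hub and centers $c_i$ near $a_i$, with failure probabilities $u_i$. The expected cost of the unit masses is
$$G(c,u)=G_0(c,u)+H\prod_iu_i,\qquad H=\sum_i(a_i-1+\Lambda)^z.$$
Here $G_0$ accounts for the realizations in which some $c_i$ is open. It is a polynomial that does not depend on $\delta$.

Evaluate at $c_i=a_i$ and $u_i=\delta$, and let $\delta\to0$. Since $H\delta^{\ell-1}\to\ell$, we have:

- $G\to\ell$ and $\partial G/\partial c_i\to z$;
- $\partial G/\partial u_i$ tends to a finite positive limit;
- $\partial^2G/\partial u_i\partial u_j\to+\infty$ for $i\ne j$, while all other second derivatives stay bounded.

Let $\mu_i=(\partial G/\partial c_i)/(\partial G/\partial u_i)$, which has a positive limit. Substitute $c_i=a_i+hx_i$ and $u_i=\delta-h\mu_ix_i$ into $G$. The terms of order $h$ cancel, and the coefficient $B_{ij}$ of $h^2x_ix_j$, for $i<j$, tends to $+\infty$. Fix $\delta$ so that all $B_{ij}>0$, $G<\ell+\frac12$, and $\Lambda>2a_\ell$.

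Let $h=\alpha/U^3$ for a small rational constant $\alpha$. For each $x\in X_i$, create a potential center at $a_i+hx$ with failure probability
$$u_i=\delta-h\mu_ix+h^2\nu_i(x),$$
where $\nu_i(x)=O(U^2)$ is chosen below. Call a term *unary* if it depends on at most one $x_i$, does not involve the functions $\nu_i$, and is $O(U^2)$. Up to an additive constant, the unit masses cost
$$h^2\Big(\sum_{i<j}B_{ij}x_ix_j+\sum_i\frac{\partial G}{\partial u_i}\nu_i(x_i)+\text{unary terms}\Big)+O(h^3U^3).\tag{8}$$

**Midpoint masses.** Let $\pi_{ij}(u)$ be the probability that $i$ and $j$ are open and all sites between them are closed. Let $\beta_{ij}=\pi_{ij}(\delta,\dots,\delta)\,(a_j-a_i)^{z-1}>0$. For $i<j$ and $w\in\{0,\dots,2U\}$, put mass $h\,\omega_{ij}(w)/\beta_{ij}$ at $p=(a_i+a_j+hw)/2$, where
$$\omega_{ij}(w)=B_{ij}+\tfrac14B_{ij}\big(\chi_{ij}(w+1)-2\chi_{ij}(w)+\chi_{ij}(w-1)\big)>0.$$

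The order of the centers by distance from $p$ is fixed, except for the pair $i,j$. So the expected cost per unit of mass at $p$ is
$$\Phi_{ij}(p,c,u)-\pi_{ij}(u)\,(c_j-c_i)^{z-1}\max(0,\,2p-c_i-c_j),$$
where the polynomial $\Phi_{ij}$ is the cost when $i$ is always preferred to $j$.

Expand in $h$ and sum over $w$. Up to a term independent of the solution, these masses cost
$$h^2\big(-\psi_{ij}(x_i+x_j)+\text{unary terms}\big)+O(h^3U^3),\qquad\psi_{ij}(y)=\sum_{w=0}^{2U}\omega_{ij}(w)\max(0,w-y).$$
The second difference of $\psi_{ij}$ at $y$ is $\omega_{ij}(y)$. Hence on $\{0,\dots,2U\}$,
$$\psi_{ij}(y)=\tfrac12B_{ij}y^2+\tfrac14B_{ij}\chi_{ij}(y)+(\text{an affine function of size }O(U^2)).$$

The quadratic term cancels $B_{ij}x_ix_j$ in (8). Since $\partial G/\partial u_i>0$, we can choose $\nu_i$ to cancel all unary terms in $x_i$. This leaves
$$F=A-\frac{h^2}4\sum_{i<j}B_{ij}\chi_{ij}(x_i+x_j)+O(\alpha h^2),$$
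where $A$ does not depend on the $x_i$. For small $\alpha$, satisfying assignments are cheaper than all others by $\Omega(h^2)$.

**Other solutions.** The solutions above cost less than $\ell+1$, since the midpoint masses have total weight $O(hU)$. Any other solution misses the hub or a site. It then pays at least $\ell+2$ in every realization.

**Removing weights.** The masses have a common denominator of size $O(U^3)$. Take a multiple $Z$ of it that is a sufficiently large constant times $N/h^2$. Replace each mass $m$ by $Zm$ points of probability zero.

The gap becomes $\Omega(Zh^2)$. This exceeds the $O(N)$ cost of also treating the potential centers as clients. Perturbations of size $N^{-O(1)}$ make all points distinct and preserve the gap. We can take $\varepsilon=\Theta(h^2)$. ◀

▶ **Theorem 18.** *Consider Faulty k-Center, k-Median, or k-Means on the real line. Unless FPT = W[1], the problem has no $(1+\varepsilon)$-approximation running in $\varphi(k)(n/\varepsilon)^{O(1)}$ time for any computable $\varphi$. Moreover, solving Faulty k-Center exactly on the line, with rational input written in binary, is NP-hard.*

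**Proof.** Apply Lemma 16 or Lemma 17 to $\ell$-Clique, then decode and check the returned solution. An approximation with the stated running time would decide $\ell$-Clique in $\varphi'(\ell)N^{O(1)}$ time for a computable $\varphi'$. The reduction of Lemma 16 is polynomial in both $N$ and $\ell$, which gives the last claim. ◀
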